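# A Completely Uncoupled User Association Algorithm for Networks with a Hidden Controlled State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless users choose access points, see only their own feedback, and wish to maximize the sum of the utilities of their long-run rates. The rates depend on a finite controlled Markov state that may be hidden from everyone. We give one completely uncoupled algorithm for all such networks that are irreducible and in which every proper group of users can be influenced from outside. It needs no tuning parameter, no knowledge of the model or of the number of users, and no common starting time.

If the utilities are concave or the maximizer is unique, the sum utility of the realized average rates converges almost surely to the optimum over the rate region. If the network is deterministic, or its state is independent over time or observed, this holds for all continuous utilities, and the optimum is the centralized one. In these three models the error after $T$ slots is at most $T^{-1/4+o(1)}$ for concave Lipschitz utilities. The previous guarantee for them was stochastic stability of a discretized optimum, under a stronger interdependence condition. Our condition is necessary unless the rate region is a product across the offending cut. The algorithm uses unbounded memory and its constants are very large.

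## I. Introduction

A wireless device can often attach to several access points (APs) whose operators do not coordinate. Its throughput depends on where other devices attach. It also depends on processes that it cannot see, such as fading or channel selection by the APs. An association rule is *completely uncoupled* if each user acts only on its own past choices and feedback.

Ramakrishnan, Ramaiyan and Naveen [1] designed such rules for four models: a hidden deterministic state, a hidden independent state, an observed controlled Markov state, and an observed ergodic state. Their rules take a noise level $\epsilon$, a window length $K$ and a bound on the number of users. They show that the states that are stochastically stable as $\epsilon\to0$ maximize the sum utility over a finite set of rate vectors determined by $K$. We strengthen this result in four ways.

1. **Model.** We allow a state that is at once hidden, controlled and random, assuming only irreducibility of its dynamics. This contains the first three models of [1]. A variant handles the fourth (Theorem 5).
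2. **Guarantee.** One fixed algorithm reaches the exact optimum almost surely. This holds for all continuous utilities in the first three models, with a polynomial rate for concave Lipschitz utilities. In the general model it holds when the utilities are concave or the maximizer is unique (Theorems 1, 3 and 4).
3. **Knowledge.** A user knows only its own APs and its own utility. Users share slot boundaries but may start at different times.
4. **Interdependence.** In [1], every group must be able to affect an outsider at *every* association vector. We require only that each proper group can be influenced from outside in *some* way. This is necessary whenever the rate region does not split as a product (Theorem 2).

The price is unbounded memory and an exhaustive search. The results describe what uncoupled users can achieve, and we do not propose the algorithm for deployment.

***Related Work:*** The rules of [1] descend from that of Marden, Young and Pao [2] for static games. Menon and Baras obtained convergence in probability by lowering the noise over time [3], and relaxed interdependence by adding explicit one-bit messages [4]. Utilities of average rates are treated in [5], and random payoffs in [6]. None of these works has a controlled state.

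For stochastic games, Yongacoglu, Arslan and Yüksel [7] learn team-optimal policies under common interest. Zhang et al. [8] prove stochastic stability of Pareto-optimal policies in finite-horizon games with observed joint actions. Kiremitci, Donmez and Sayin [9] obtain logarithmic regret for optimal equilibrium selection in discounted games, using an explicit one-bit broadcast. All three assume that the state is observed. We know of no earlier completely uncoupled optimality result for general networks with a hidden, controlled, random state.

Several ingredients are borrowed. Signalling through other players' rewards is common in multi-player bandits [10], [11]. Random play serves as an approximate reset in the single-agent work of Even-Dar, Kakade and Mansour [12]. Backward decoding comes from network information theory [13], homing words from Moore [14], and state-action frequencies from classical Markov decision theory [15]. The main new step is a protocol by which anonymous users exchange data through an unknown hidden-state network, even when a sender affects only the *joint* law of other users' observations.

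***Paper Outline:*** Section II gives the model. Section III presents the algorithm, its optimality and the converse. Sections IV–VI treat the models of [1]. The lemmas are proved in the Appendix.

## II. System Model

Write $[k]=\{1,\dots,k\}$. The users form the set $\mathcal N=[N]$. User $i$ has a finite set of APs $\mathcal A_i$, numbered from 1, and a finite observation set $\mathcal Y_i$. Let $\mathcal A=\prod_i\mathcal A_i$, and let $\mathcal S$ be a finite set of states. In slot $t$ the users choose $a(t)\in\mathcal A$, and
$$(s(t+1),y(t))\sim P(\,\cdot\mid s(t),a(t)).$$
User $i$ sees only $y_i(t)$, which includes its rate $r_i(t)\in[0,1]$ and may consist of that rate alone. Observations that can never occur are deleted from $\mathcal Y_i$.

In a *policy*, each user's action is a function of its own past observations and its own random seed. Seeds are independent of the initial state and of the network's randomness. Benchmark policies may depend on $P$ and may use correlated seeds. Our algorithm does neither. A policy without seeds is *deterministic*.

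Let $\bar P$ be the transition matrix of the state under *uniform play*, in which all users choose independently and uniformly in each slot.

**Assumption 1 (Irreducibility).** $\bar P$ is irreducible.

Let $\nu$ be its stationary law. Call a nonempty set $J\subsetneq\mathcal N$ *deaf* if, when $s(0)\sim\nu$, any two deterministic policies that agree on $J$ give the same law to $(y_J(0),\dots,y_J(h-1))$ for every $h$.

**Assumption 2 (Weak interdependence).** No set of users is deaf.

The influence may be delayed or may occur in a single state. For example, the assumption holds if users 1 and 2 affect each other and user 3, while user 3 affects only the correlation between their rates.

***Average Rate and Utilities:*** Let $\bar r(T)=\frac1T\sum_{t<T}r(t)$. User $i$ has a continuous utility $U_i:[0,1]\to[0,1]$, and $W(x)=\sum_iU_i(x_i)$. Distances are in the maximum norm $\|\cdot\|$, unless the Euclidean norm $|\cdot|$ is specified.

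***Optimization Framework:*** Let $\mathcal R_n$ be the set of vectors $E_\nu\bar r(n)$ over all policies, where $E_\nu$ denotes expectation with $s(0)\sim\nu$. The *rate region* $\mathcal R$ is the compact set of all limit points of sequences $x_n\in\mathcal R_n$. Put
$$V=\max_{x\in\mathcal R}W(x),\qquad \mathcal X^*=\{x\in\mathcal R:W(x)=V\}.$$
Under Assumptions 1 and 2, $\mathcal R$ is exactly the set of long-run rate vectors that a policy designed for the network can deliver almost surely from every initial state (Remark 1). In the models of Sections IV and V it is also the centralized rate region.

## III. Unknown State: Controlled Markov Evolution

### A. Finite Controllers

Label the elements of each $\mathcal Y_i$ by $1,2,\dots$. A *$k$-controller* has memory states $[k]$, initial memory 1, an output map $[k]\to[k]$ and an update map $[k]\times[k]\to[k]$. User $i$ plays the output of its memory state if that output is at most $|\mathcal A_i|$, and a uniformly random AP otherwise. It then updates the memory using the label of its observation, capped at $k$.

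The set $\mathcal C_k$ of $k$-controllers has size $k^{k+k^2}$. Each of them can be reproduced in $\mathcal C_{k'}$ for every $k'\ge k$.

A profile $\sigma$ of controllers and the network together form a finite Markov chain. Hence $E_\nu\bar r(n)=\rho(\sigma)+O_\sigma(1/n)$ for some vector $\rho(\sigma)$. Let $\mathcal F$ be the set of these vectors, over all $k$. It does not depend on the labels.

**Lemma 1.** Let Assumption 1 hold.

1. $\mathcal R$ is the closed convex hull of $\mathcal F$. Every point of $\mathcal R_n$ is within $O(\log n/n)$ of $\mathcal R$.
2. If a policy gives $\bar r(T)\to x$ almost surely from every initial state, then $x\in\mathcal R$.
3. Suppose the $U_i$ are concave and a policy gives $\liminf_T W(\bar r(T))\ge v$ almost surely from every initial state. Then every limit point $x$ of $E_\nu\bar r(T)$ lies in $\mathcal R$ and satisfies $W(x)\ge v$. In particular $v\le V$.

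*Proof.* See Appendix A.

**Definition 1.** $\mathcal R$ is *finitely generated* if it is the convex hull of a finite subset of $\mathcal F$.

### B. Exchanging Data

Counting from its own start, each user divides time into epochs $l=1,2,\dots$ of $16^l$ slots. It labels its observations in order of first appearance, so it need not know $\mathcal Y_i$. It draws $\xi_i$ uniformly from $(0,1]$ once, and its *identifier* in epoch $l$ is $\lceil l^2\xi_i\rceil$. In epoch $l$ we put $k=\lceil(\log l)^{1/3}\rceil$, so that
$$|\mathcal C_k|=l^{o(1)},\qquad |\mathcal C_k|^k=2^{o(l)}.\tag{1}$$

**Frames and runs.** In a *frame*, a user first plays uniformly. During a final *window* it runs a $k$-controller from its initial memory. A *run* is a block of consecutive frames with the same controller. There are two kinds.

| Kind | Frame length | Window | Frames per run |
|---|---|---|---|
| short | least prime $\ge 2l^2$ | last $k$ slots | $l^4$ |
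| long | least prime $\ge 2^l$ | all but the first $l^2$ slots | $l^24^l$ |

The *outcome* of a frame lists each user's observations in its own window. Its *$J$-part* lists those of the users in $J$.

**Tests.** A *test* consists of $l^3$ pairs of short runs. Throughout a test, each user either *signals* or is *silent*. For each pair, each user draws two controllers independently and uniformly from $\mathcal C_k$. It uses the first in the first run. In the second run it uses the second if it is signalling, and the first again if it is silent.

A set $J$ *hears* the test if, in some pair, the empirical frequencies of some value of the $J$-part in the two runs differ by more than $4/l$.

**Exchange.** Each user has an input of $b$ bits. There are $k$ rounds. A user's *packet* in round $q$ is its input, followed by the capped labels of all its observations in rounds $1,\dots,q-1$, written with $k$ bits each. All packets in round $q$ have the same length $b_q$.

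Round $q$ has one test for each triple (identifier, position, bit) in $[l^2]\times[b_q]\times\{0,1\}$. A user signals exactly when the identifier is its own and its packet has that bit in that position.

After round $k$, each user decodes backwards, starting with the set $J_k$ containing only itself. For $q=k,\dots,1$ it does the following.

- From the round-$q$ observations of the members of $J_q$, it determines which tests of round $q$ are heard by $J_q$.
- It *accepts* an identifier if exactly one of the two tests is heard at every position, and reads off the packet.
- It forms $J_{q-1}$ by adding the accepted identifiers to $J_q$.

By Bertrand's postulate, a test lasts at most $8l^9$ slots. Round $q$ therefore lasts at most $16l^{11}b_q$ slots, and $b_{q+1}\le(1+16kl^{11})b_q$. The whole exchange lasts at most $b\,l^{O(k)}=b\,2^{o(l)}$ slots.

### C. User Association Algorithm

Let $\varepsilon_l=l^22^{-l}$ and $\omega_i(\varepsilon)=\max_{|x-x'|\le\varepsilon}|U_i(x)-U_i(x')|$. All rounding is upward to a multiple of $2^{-l}$.

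> **Algorithm 1** (user $i$, epoch $l$)
>
> 1. **Census.** Run an exchange with a dummy one-bit input. Rank the users by identifier.
> 2. **Measurement.** For each $\sigma\in\mathcal C_k^k$ in lexicographic order, perform one long run, in which the user of rank $j$ uses $\sigma_j$. Let $\hat\rho_i(\sigma)$ be the rounded average rate over the windows of this run.
> 3. **Report.** Exchange the numbers $\hat\rho_i(\sigma)$, the rounded values of $U_i$ at the multiples of $2^{-l}$, and the rounded value $\hat\omega_i$ of $\omega_i(\varepsilon_l)$.
> 4. **Planning.** Let $G_l$ be the convex hull of the vectors $\hat\rho(\sigma)$. Let $\hat W$ be the sum of the piecewise linear interpolants of the reported utilities. Put
> $$\zeta_l=\sum_j(\hat\omega_j+2^{-l}),\qquad M_l=\Big\{x\in G_l:\hat W(x)\ge\max_{G_l}\hat W-4\zeta_l\Big\}.$$
> The *target* $x_l$ is a point of $M_l$ nearest in Euclidean distance to $\xi^l=(\lceil l^2\xi_j\rceil/l^2)_j$. Write it as a convex combination $x_l=\sum_\sigma\theta_\sigma\hat\rho(\sigma)$.
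> 5. **Time sharing.** Fill the epoch with long runs. The $m$th run uses a tuple $\sigma$ that maximizes $m\theta_\sigma$ minus the number of earlier runs of this step that used $\sigma$. Play uniformly in any leftover slots.

All choices in Steps 4 and 5 follow a fixed rule that lists users by rank. A user whose decoded data make an instruction meaningless keeps to the timetable, with arbitrary controllers and inputs. The timetable depends only on $l$, so errors never disturb it.

The inputs in Step 3 have $2^{l+o(l)}$ bits. By (1), Steps 1–3 take at most $8^l2^{o(l)}$ slots. The timetable is therefore feasible for all $l\ge l_0$, where $l_0$ is an absolute constant. In earlier epochs users play uniformly.

### D. Optimality Results

Assumptions 1 and 2 hold throughout this subsection. User $i$ starts in slot $d_i$ and behaves arbitrarily before then. We take $\min_id_i=0$ and put $\Delta=\max_id_i$.

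In a given frame, user $i$'s window has the form $[t_0+d_i,t_0+d_i+n)$. For a controller profile $\sigma$, let $Q_\sigma$ be the law of the outcome in the following experiment. The state $s(t_0)$ has law $\nu$. Each user runs its controller in its window and plays uniformly in the rest of $[t_0,t_0+n+\Delta)$. For long frames, let $\rho_l(\sigma)$ be the vector of expected window-average rates under $Q_\sigma$.

**Definition 2.** Epoch $l$ is *good* if the following hold, where $\sigma$ denotes the profile used in the run concerned.

- **(G1)** All users have started, all labels have been assigned, and the identifiers are distinct.
- **(G2)** In every test, every possible value of the $2N$ controller draws occurs in some pair.
- **(G3)** In every short run and for every $J$, the frequency of each value of the $J$-part is within $2/l$ of its $Q_\sigma$-probability.
- **(G4)** In every long run, the vector of average rates over the windows is within $2\cdot2^{-l}$ of $\rho_l(\sigma)$.

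**Lemma 2.** Almost surely, all but finitely many epochs are good.

**Lemma 3.** In every sufficiently late good epoch, each exchange gives every user the exact list of identifiers and inputs.

In such an epoch all users compute the same target and the same schedule.

**Lemma 4.** In every sufficiently late good epoch, each point of $G_l$ is within $\varepsilon_l$ of $\mathcal R$. Along good epochs, $G_l\to\mathcal R$ in Hausdorff distance. If $\mathcal R$ is finitely generated, this distance is eventually at most $\varepsilon_l$.

**Lemma 5.** In every sufficiently late good epoch, uniformly over intervals $I$ of slots in that epoch,
$$\Big\|\sum_{t\in I}(r(t)-x_l)\Big\|\le8^l2^{o(l)}.$$

These lemmas are proved in Appendices B–E. In Lemma 5 and below, slots are assigned to epochs by the clock of the earliest user.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let every user run Algorithm 1. For all continuous utilities, every initial state and all starting times, the following hold almost surely.

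**(a)** If $\mathcal R$ is finitely generated, or if $W$ has a unique maximizer on $\mathcal R$, then $\bar r(T)$ converges to a point of $\mathcal X^*$.

**(b)** If the utilities are concave, then $W(\bar r(T))\to V$. If they are also Lipschitz and $\mathcal R$ is finitely generated, then
$$|W(\bar r(T))-V|\le T^{-1/4+o(1)}.$$

**(c)** Let $\tilde r(T)$ be the average rate over the $\lceil T^{4/5}\rceil$ slots preceding slot $T$. With no further hypothesis, $W(\tilde r(T))\to V$ as $T\to\infty$ outside a fixed set of density zero.

*Proof.* Fix a sample path on which all late epochs are good. Define $x_l\in[0,1]^N$ arbitrarily in the finitely many early epochs. Let $l(t)$ be the epoch of slot $t$, so that $16^{l(t)}=\Theta(t)$. Summing Lemma 5 over epochs gives
$$\|\bar r(T)-\bar x(T)\|\le T^{-1/4+o(1)},\qquad \bar x(T):=\frac1T\sum_{t<T}x_{l(t)}.\tag{2}$$

By construction, $\zeta_l\to0$ and
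$$|\hat W-W|\le\zeta_l,\qquad \|x-x'\|\le\varepsilon_l\ \Rightarrow\ |W(x)-W(x')|\le\zeta_l.\tag{3}$$
Since $x_l\in M_l$,
$$\max_{G_l}W-6\zeta_l\le W(x_l)\le\max_{G_l}W.\tag{4}$$
Lemma 4 now gives $W(x_l)\to V$ and $\operatorname{dist}(x_l,\mathcal R)\to0$. By compactness,
$$\operatorname{dist}(x_l,\mathcal X^*)\to0.\tag{5}$$

(a) By (2), it suffices to show that $x_l$ converges. If the maximizer is unique, this follows from (5).

Suppose instead that $\mathcal R$ is finitely generated. For large $l$, Lemma 4 and (3) give $\max_{G_l}\hat W\le V+2\zeta_l$. Each $x^*\in\mathcal X^*$ is within $\varepsilon_l$ of some $x\in G_l$. This point has $\hat W(x)\ge V-2\zeta_l$, so it lies in $M_l$. Hence
$$|x_l-\xi^l|\le|x^*-\xi^l|+\sqrt N\varepsilon_l\qquad\text{for all }x^*\in\mathcal X^*.$$
Since $\xi^l\to\xi$, this and (5) show that every limit point of $(x_l)$ is a point of $\mathcal X^*$ nearest to $\xi$.

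Almost surely there is only one such point. Indeed, the function $z\mapsto\max_{x\in\mathcal X^*}(2z\cdot x-|x|^2)$ is convex, hence differentiable almost everywhere. For every point $x\in\mathcal X^*$ nearest to $z$, the vector $2x$ is a subgradient at $z$. Finally, $\xi$ has a density.

(b) For concave utilities $\mathcal X^*$ is convex, because $\mathcal R$ is. So (2) and (5) give $\operatorname{dist}(\bar r(T),\mathcal X^*)\to0$, which proves the first claim.

Under the additional hypotheses, $\zeta_l=O(\varepsilon_l)$, and Lemma 4 with (3) and (4) gives $W(x_l)\ge V-7\zeta_l$. Also $\frac1T\sum_{t<T}\varepsilon_{l(t)}\le T^{-1/4+o(1)}$. Concavity gives $W(\bar x(T))\ge V-T^{-1/4+o(1)}$. Convexity of $\mathcal R$ puts $\bar x(T)$ within $T^{-1/4+o(1)}$ of $\mathcal R$, which gives the matching upper bound. Now apply (2).

(c) Exclude those $T$ for which the averaging interval meets two epochs. Only $O(n^{4/5})$ of the first $n$ integers are excluded. For any other large $T$, Lemma 5 puts $\tilde r(T)$ within $T^{3/4-4/5+o(1)}$ of the current target. The claim follows from $W(x_l)\to V$. ∎

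**Remark 1.** Given $z\in\mathcal R$, take $U_i(x)=1-|x-z_i|$. Part (a) gives $\bar r(T)\to z$ almost surely from every initial state. Together with Lemma 1(2), this proves the description of $\mathcal R$ in Section II.

**Remark 2.** If a tolerance $\eta>0$ is acceptable, part (a) applies to every continuous $W$. User $i$ draws an independent uniform $\chi_i\in[0,1]$ and uses the utility $(U_i(x)+\eta\chi_ix)/(1+\eta)$. The function $\chi\mapsto\max_{x\in\mathcal R}(W(x)+\eta\chi\cdot x)$ is convex, so the subgradient argument above shows that the maximizer is almost surely unique. Thus $\bar r(T)$ converges to some $x\in\mathcal R$ with $W(x)\ge V-N\eta$.

### E. Necessity of Weak Interdependence

Write $\mathcal R_J$ for the projection of $\mathcal R$ on the coordinates in $J$.

**Theorem 2.** Let Assumption 1 hold. Suppose that $J$ is deaf, $I=\mathcal N\setminus J$, and $\mathcal R\ne\mathcal R_J\times\mathcal R_I$. Consider any rule in which each user's strategy may depend on the network, on a common seed and on its own utility, but not on the other utilities. Then there are concave quadratic utilities and an initial state for which
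$$\liminf_TW(\bar r(T))<V$$
with positive probability.

*Proof.* Choose $z\in(\mathcal R_J\times\mathcal R_I)\setminus\mathcal R$, and let $D\in(0,N]$ be its squared Euclidean distance from $\mathcal R$. Put $\alpha=D/(2N)$ and
$$U_j(x)=1-\alpha(x-z_j)^2\ \ (j\in J),\qquad U_i(x)=1-\beta(x-z_i)^2\ \ (i\in I).$$
A maximizer $x$ of $W$ minimizes $\alpha|x_J-z_J|^2+\beta|x_I-z_I|^2$ over $\mathcal R$. We use two values of $\beta$.

- For $\beta=1$, compare $x$ with a point of $\mathcal R$ whose $I$-part is $z_I$. This gives $|x_I-z_I|^2\le\alpha N=D/2$, and so $|x_J-z_J|^2\ge D/2$.
- For $\beta=\alpha D/(4N)$, compare $x$ with a point of $\mathcal R$ whose $J$-part is $z_J$. This gives $|x_J-z_J|^2\le D/4$.

The users in $J$ follow the same strategies in both cases. Conditioning on the seeds and using deafness, we see that $E_\nu\bar r_J(T)$ is the same in both cases for every $T$.

Suppose that the rule succeeds almost surely from every initial state in both cases. Take a subsequence along which both sequences $E_\nu\bar r(T)$ converge. By Lemma 1(3), each limit is a maximizer for its own $\beta$. The two limits have the same $J$-part, which contradicts the bounds above. ∎

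Thus, among irreducible networks whose rate region is not a product across any cut, optimal uncoupled association for all concave utilities is possible if and only if Assumption 2 holds.

## IV. Unknown State: Deterministic Evolution

Let $s(t+1)=g(s(t),a(t))$ and $y_i(t)=r_i(t)=f_i(s(t),a(t))$. Assumption 1 is then the irreducibility assumption of [1]. A *word* is a finite sequence of association vectors. Write $s\cdot u$ for the state reached from $s$ by the word $u$, and $o_j(s,u)$ for the rates that user $j$ sees on the way. Consider the following condition.

**(D)** For every nonempty $J\subsetneq\mathcal N$, there are a state $s$, a user $j\in J$, and words $u,u'$ of equal length that agree on $J$, such that $o_j(s,u)\ne o_j(s,u')$.

Assumption 2 of [1] demands this for every state and every one-letter word $u$.

**Theorem 3.** Under Assumption 1 and (D), Assumption 2 holds and $\mathcal R$ is finitely generated. It equals the convex hull of the average rates of the cycles of $g$, which contains all limiting rates under centralized control. Hence, for all continuous utilities, $\bar r(T)$ converges almost surely to a centralized optimum under Algorithm 1.

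*Proof.* Any trajectory splits into simple cycles and fewer than $|\mathcal S|$ remaining steps. So $\mathcal R$ and all centralized limiting rates lie in the stated hull. It remains to verify Assumption 2 and to realize each simple cycle by controllers.

*A homing word.* Choose a word $w$ maximizing $\sum_j|\{o_j(s,w):s\in\mathcal S\}|$. Extending a word decreases no term of this sum. By maximality,
$$o_j(s,w)=o_j(s',w)\ \Rightarrow\ o_j(s\cdot w,v)=o_j(s'\cdot w,v)\ \text{ for every word }v.\tag{6}$$

*Error-free links.* Call two words of equal length an *$i$-pair* if they differ at most in user $i$'s actions. For $i\ne j$, draw an arc $i\to j$ if some $i$-pair gives user $j$ different rates from some state. Changing one user at a time in (D) shows that an arc enters every nonempty proper set. The resulting graph is therefore strongly connected.

Fix an arc $i\to j$. We build an $i$-pair $(u,u')$ such that
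$$o_j(s,u)\ne o_j(s,u')\quad\text{for all }s.\tag{7}$$
Start with two empty words, and suppose that (7) fails at $s$. By irreducibility, some $i$-pair $(v,v')$ gives $j$ different rates from the state $s\cdot u$. For some $v''\in\{v,v'\}$ we therefore have $o_j(s\cdot u,v'')\ne o_j(s\cdot u',v)$. Replace $(u,u')$ by $(uv'',u'v)$. This repairs $s$ and preserves (7) wherever it already held, so the process terminates.

Now $o_j(s,wu)\ne o_j(s',wu')$ for all $s,s'$. Otherwise (6) would give
$$o_j(s\cdot w,u)=o_j(s'\cdot w,u')=o_j(s\cdot w,u'),$$
contrary to (7). By choosing between $wu$ and $wu'$, user $i$ thus sends $j$ one bit without error, whatever the state. Since an arc enters every nonempty proper set, no set is deaf.

*Reaching a cycle.* From the unknown initial state $s$, the users play $w$. Following a fixed schedule of bit transmissions along the arcs, they then all learn $o=(o_j(s,w))_j$. The word $v$ played during these transmissions is a function of $o$.

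All users select the same state $\tilde s$ that would also have produced $o$. They play a word leading from $\tilde s\cdot wv$ to the desired cycle, and then repeat the cycle. By (6), their rates are those that they would have received starting from $\tilde s$. This behaviour needs only finite memory, so the cycle's rate vector lies in $\mathcal F$. ∎

Some regions in [1] are written with inequalities that allow rate to be discarded. This makes no difference for nondecreasing utilities, here or below.

## V. Known State: Controlled Markov Evolution

Suppose that each $y_i(t)$ determines $s(t+1)$. Let $r(s,a)$ be the mean rate vector. Let $\mathcal M$ be the polytope of probability vectors $m$ on $\mathcal S\times\mathcal A$ satisfying
$$\sum_am(s',a)=\sum_{s,a}m(s,a)P(s'\mid s,a)\quad\text{for all }s'.$$

**Theorem 4.** Under Assumption 1, $\mathcal R$ is finitely generated and equals the centralized region $\{\sum_{s,a}m(s,a)r(s,a):m\in\mathcal M\}$. If Assumption 2 also holds, then for all continuous utilities $\bar r(T)$ converges almost surely to a centralized optimum under Algorithm 1.

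*Proof.* The argument for the region is classical [15]. Under any control, every limit point of the expected state-action frequencies lies in $\mathcal M$. This gives one inclusion.

For the other, let $m$ be a vertex of $\mathcal M$, and let $S_m$ be the set of states to which it gives positive mass. Restrict the constraints to the support of $m$. The balance equations for states outside $S_m$ vanish, and those for states in $S_m$ sum to zero. With the normalization, the rank is at most $|S_m|$. So $m$ uses exactly one association vector $h(s)$ in each $s\in S_m$. By extremality, $S_m$ is a single recurrent class of $h$.

Let user $i$ play $h_i(s)$ when $s\in S_m$. Let it play uniformly in other states and in the first slot. The state enters $S_m$ almost surely, so this controller profile has the rate vector of $m$. The last claim follows from Theorem 1(a). ∎

Section V of [1] assumes that every stationary control is ergodic, which implies Assumption 1. It also assumes that outsiders can change the stationary rate of some member of any proper group, which implies Assumption 2. We need neither ergodicity of every control nor a known spectral gap.

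***Unknown independent state:*** In Section IV of [1], the hidden state is redrawn in each slot from a law depending on $a(t)$. Absorbing it into the law of the rates gives a network with $|\mathcal S|=1$. Assumption 3 of [1] implies our Assumption 2 with $h=1$. So Theorem 4 covers this model too.

## VI. Known State: Ergodic Evolution

Now let $s(t)$ be an exogenous sequence in which each $s\in\mathcal S$ has a limiting frequency $\mu(s)>0$. The rates are $r_i(t)=f_i(s(t),a(t))$. In this section only, the users know $\mathcal S$ with a common ordering, start together, and see $s(t)$ before acting. We assume:

**(E)** For every nonempty $J\subsetneq\mathcal N$, there are $s,a,a'$ with $a_J=a'_J$ and $f_J(s,a)\ne f_J(s,a')$.

A *plan* $p$ assigns to each state a distribution on association vectors. Its rate vector is $x(p)=\sum_{s,a}\mu(s)p(a\mid s)f(s,a)$. Here $\mathcal R$ denotes the set of these vectors, with $V$ and $\mathcal X^*$ as before.

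**Algorithm 2.** The users keep a pointer into $\mathcal S$, initially at the first state. Slot $t$ is *reserved* if $s(t)$ equals the pointer and fewer than $\sqrt t$ earlier slots were reserved. After a reserved slot the pointer advances cyclically. Stage $l\ge l_0$ uses reserved slots, and only those, for three tasks.

1. Perform Step 1 of Algorithm 1.
2. For each $a\in[k]^k$, let the user $i$ of rank $j$ play $\min(a_j,|\mathcal A_i|)$ for $|\mathcal S|$ consecutive reserved slots.
3. Exchange the rates so observed and the utility tables, rounded as before.

The stage ends once these tasks are done and the total elapsed time has at least doubled since the previous stage ended. The users then compute a plan $p_l$ maximizing $\hat W$, using the reported rates and the empirical state frequencies. They follow it in the unreserved slots of stage $l+1$, applying the rule of Step 5 slot by slot, separately for each state. In all other slots they play uniformly.

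**Theorem 5.** Under (E), for all continuous utilities, almost surely $W(x(p_l))\to V$ and $\bar r(T)$ approaches the convex hull of $\mathcal X^*$. In particular, $W(\bar r(T))\to V$ if the utilities are concave or the maximizer is unique.

*Proof.* Condition on the state sequence. There are infinitely many reserved slots, and $O(\sqrt T)$ of them precede slot $T$. On these slots the users face a deterministic network whose state is the pointer. It is irreducible and satisfies (D), hence Assumption 2.

The proofs of (G1)–(G3) and of Lemma 3 apply to this network unchanged. So almost surely all late exchanges succeed. The estimated objective then converges uniformly over plans to $W(x(p))$. Therefore $W(x(p_l))\to V$ and $\operatorname{dist}(x(p_l),\mathcal X^*)\to0$.

Consider an initial segment of stage $l+1$ that ends at time $t$. The number of its unreserved slots in state $s$ is $\mu(s)$ times its length, up to $o(t)$. By the counting argument in Appendix E, time sharing adds an error $O(|\mathcal S|k^k)$, which is $o(t)$ because $l=O(\log t)$. So the total rate in the segment is its length times $x(p_l)$, up to $o(t)$.

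The stage endpoints at least double, so the errors up to time $T$ sum to $o(T)$. Thus $\bar r(T)$ is within $o(1)$ of the time average of the vectors $x(p_l)$, and the claims follow. ∎

## VII. Conclusion

In an irreducible network with no deaf group, one completely uncoupled algorithm attains the optimal sum utility almost surely, provided the utilities are concave, the maximizer is unique, or the rate region is finitely generated. When none of these three conditions holds, we have proved only Theorem 1(c) and Remark 2. We do not know whether exact convergence of the cumulative average is possible in that case. We also do not claim that the exponent $1/4$ is optimal.

## Appendix

Let $\kappa\le|\mathcal S|$ be the period of $\bar P$, with cyclic classes $S_c$ for $c\in\mathbb Z/\kappa$. Under *any* association vector the state moves from $S_c$ to $S_{c+1}$. Let $\nu_c$ be $\nu$ conditioned on $S_c$, so that $\nu=\frac1\kappa\sum_c\nu_c$. By the convergence theorem for finite chains, there are $C$ and $\lambda\in(0,1)$ such that
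$$\|\bar P^n(s,\cdot)-\nu_{c+n}\|_{TV}\le C\lambda^n\qquad(s\in S_c).\tag{8}$$

### A. Proof of Lemma 1

Selecting a controller profile by a common seed is a policy. Hence the closed set $\mathcal R$ contains the closed convex hull of $\mathcal F$.

Conversely, take a deterministic policy with $E_\nu\bar r(n)=x$, and put $g_n=\lceil\log n/\log(1/\lambda)\rceil$. Consider the controllers that play uniformly for $g_n$ slots, execute the policy for $n$ slots, erase their memory, and repeat.

Starting from $\nu$, the cyclic class is uniform at every time. By (8), each execution of the policy starts from a law within $C/n$ of $\nu$. The rate vector of these controllers is therefore within $(g_n+C)/n$ of $x$. Every point of $\mathcal R_n$ is a mixture of such vectors $x$, so it is within $O(\log n/n)$ of the convex hull of $\mathcal F$. This proves part 1.

Part 2 follows from bounded convergence. For part 3, Jensen's inequality and Fatou's lemma give
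$$\liminf_TW(E_\nu\bar r(T))\ge\liminf_TE_\nu W(\bar r(T))\ge v.$$
The limit points lie in $\mathcal R$ by definition. ∎

### B. Proof of Lemma 2

Whatever the past, a stretch of $|\mathcal S|$ slots of uniform play produces any given observation with probability bounded away from zero. There are infinitely many such stretches. So all labels are assigned by an almost surely finite stopping time. Condition on the history up to that time, and consider only later epochs. The $\xi_i$ are almost surely distinct, so (G1) eventually holds.

For large $l$ we have $|\mathcal C_k|^{2N}\le l$ by (1). A given test therefore violates (G2) with probability at most $l(1-1/l)^{l^3}\le le^{-l^2}$.

Now take $l^2\ge2\Delta$, and consider a run of $m$ frames with outcomes $O_1,\dots,O_m$. Let $t_f$ be the first slot of the earliest user's window in frame $f$. Let $H_f$ be the history before the actions of slot $t_f-l^2+\Delta$, including the choice of the run's profile $\sigma$. By that slot every user has entered frame $f$, so $O_1,\dots,O_{f-1}$ are $H_f$-measurable.

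All users play uniformly from that slot until $t_f$. On $[t_f,t_f+n+\Delta)$ they behave as in the definition of $Q_\sigma$, because every window is followed by at least $\Delta$ slots of uniform play. By (8), the law of $s(t_f)$ given $H_f$ is within $C\lambda^{l^2-\Delta}$ of $\nu_{c_f}$, where $c_f$ is the cyclic class at time $t_f$.

For large $l$ the frame length is a prime larger than $\kappa$. So $c_f$ takes each value once in any $\kappa$ consecutive frames. For any function $\varphi$ of the outcome with values in $[0,1]$, it follows that
$$\Big|\frac1m\sum_fE[\varphi(O_f)\mid H_f]-E_{Q_\sigma}\varphi\Big|\le\frac\kappa m+C\lambda^{l^2-\Delta}.\tag{9}$$

Put $\delta=1/l$ for short runs and $\delta=2^{-l}$ for long runs. In both cases $m\delta^2=l^2$, and the right side of (9) is eventually at most $\delta$. The Azuma–Hoeffding inequality gives
$$\Pr\Big(\Big|\frac1m\sum_f\varphi(O_f)-E_{Q_\sigma}\varphi\Big|>2\delta\Big)\le2e^{-2l^2}.$$

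Once $k\ge\max_i|\mathcal Y_i|$, condition (G3) involves at most $2^Nk^{kN}$ functions per run, and (G4) involves $N$. Both numbers are eventually at most $l$. An epoch has at most $16^l$ runs and at most $16^l$ tests. Hence one of (G2)–(G4) fails with probability at most $3l\,16^le^{-l^2}$. This is summable, and the Borel–Cantelli lemma applies. ∎

### C. Proof of Lemma 3

*A test in which nobody signals is heard by no set.* The two runs of each pair use the same profile. By (G3), their frequencies differ by at most $4/l$.

*For each nonempty $J\subsetneq\mathcal N$, there is $i\notin J$ such that $J$ hears every test in which only $i$ signals.* Since $J$ is not deaf, two deterministic policies that agree on $J$ give different laws to its first $h$ observations, for some $h$. Changing one user at a time, we may assume that they differ only for one user $i\notin J$. Let $\gamma>0$ be the total variation distance between the two laws. None of $i,h,\gamma$ depends on $l$.

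Turn each policy into a controller profile as follows. User $j$ plays uniformly for $\Delta-d_j$ slots, executes its part of the policy for $h$ slots, and then plays uniformly. For large $l$, this gives profiles $\sigma,\sigma'\in\mathcal C_k^N$ that differ only in coordinate $i$.

Under $Q_\sigma$ and $Q_{\sigma'}$, all users begin the policy in slot $t_0+\Delta$, when the state has law $\nu$. If $k\ge\Delta+h$, its $h$ slots lie in every user's window. So the laws of the $J$-part differ by at least $\gamma$ in total variation. The probabilities of some value therefore differ by at least $\gamma k^{-kN}$, which exceeds $8/l$ for large $l$.

By (G2), some pair in the test uses $\sigma$ and then $\sigma'$. By (G3), the frequencies of that value differ by more than $4/l$. Thus $J$ hears the test.

*Decoding.* Fix a decoding user. We show by downward induction on $q$ that $J_q$ is a set of actual users, and that the decoder knows their identifiers, their inputs and their labelled observations in rounds $1,\dots,q$. This holds for $q=k$.

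Given the claim for $q$, the decoder correctly determines which tests of round $q$ are heard by $J_q$, since labelling is a bijection. Identifiers are distinct, so at most one user signals in each test. By the first statement above, every accepted identifier belongs to a user, and its packet is read correctly. The packet contains that user's input and its observations in rounds $1,\dots,q-1$. This proves the claim for $q-1$.

By the second statement, $J_{q-1}$ is strictly larger than $J_q$ unless $J_q=\mathcal N$. Hence $J_0=\mathcal N$ once $k\ge N$. ∎

### D. Proof of Lemma 4

Take $k\ge N$, and identify a tuple in $\mathcal C_k^k$ with the profile that it induces through the ranks. By Lemma 3, Step 2 tries every profile in $\mathcal C_k^N$. By (G4),
$$\|\hat\rho(\sigma)-\rho_l(\sigma)\|\le3\cdot2^{-l}.\tag{10}$$

Let $n=\Theta(2^l)$ be the length of a long window. The behaviour defining $Q_\sigma$ is a policy over $n+\Delta$ slots, started from $\nu$. So $\rho_l(\sigma)$ is within $\Delta/n$ of $\mathcal R_{n+\Delta}$. By Lemma 1 and (10), every $\hat\rho(\sigma)$ is within $O(l2^{-l})$ of $\mathcal R$, uniformly in $\sigma$. Since $\mathcal R$ is convex, the first claim follows.

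Conversely, fix a controller profile $\sigma$. Form $\sigma^+$ by prefixing $\Delta-d_i$ slots of uniform play to each $\sigma_i$. For large $l$ it belongs to $\mathcal C_k^N$. Under $Q_{\sigma^+}$ the users start $\sigma$ simultaneously from the law $\nu$, and run it together for $n-\Delta$ slots. Hence
$$\|\hat\rho(\sigma^+)-\rho(\sigma)\|=O_\sigma(2^{-l}).$$

The convex hull of any fixed finite subset of $\mathcal F$ therefore eventually lies within $\varepsilon_l$ of $G_l$. This proves the last claim. By Lemma 1 and compactness, such hulls approximate $\mathcal R$ arbitrarily well in Hausdorff distance, which proves the second. ∎

### E. Proof of Lemma 5

Fix a user $i$. A long run has $L\le2l^28^l$ slots. Apart from complete runs of Step 5, the interval $I$ contains only slots from Steps 1–3, two partial runs, leftover slots, and at most $\Delta$ slots from that user's previous epoch. These number at most $8^l2^{o(l)}$.

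Consider a complete run of Step 5 that uses $\sigma$. At most a fraction $l^22^{-l}$ of its slots lie outside windows. By (G4) and (10), user $i$'s average rate in the run is within $(l^2+5)2^{-l}$ of $\hat\rho_i(\sigma)$. Over the epoch, these errors total at most $(l^2+5)8^l$.

Finally, let $n_\sigma(m)$ count the uses of $\sigma$ in the first $m$ runs of Step 5, and put $e_\sigma(m)=m\theta_\sigma-n_\sigma(m)$. The scores $m\theta_\sigma-n_\sigma(m-1)$ sum to 1, so the selected score is positive. By induction, $e_\sigma(m)>-1$ for every $\sigma$. Since $\sum_\sigma e_\sigma(m)=0$, we obtain
$$\sum_\sigma|e_\sigma(m)|\le2|\mathcal C_k|^k.$$
Over any block of consecutive runs, the sum of $\hat\rho_i(\sigma)-(x_l)_i$ is therefore at most $4|\mathcal C_k|^k$ in absolute value. Multiplying by $L$ and using (1) gives the bound $8^l2^{o(l)}$. ∎
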